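# Convergence of On-line Call Setup Load Balancing under Corrected Assumptions: A Sample-Path Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simha and Kurose proposed a decentralized algorithm that balances load across call processors using a constant stepsize and increasingly accurate gradient estimates. Their main theorem asserts that the mean setup time converges almost surely to its minimum. As printed, the theorem is false, even for two $M/M/1$ queues. This paper gives a short, self-contained proof of its conclusion, for the same algorithm, under corrected assumptions.

Suppose the gradient is Lipschitz and, for some stepsize, the noise-free algorithm has no non-optimal fixed point. The original proof uses this condition without listing it, and it is necessary for convergence from every initial policy with exact gradients. Then, for all small stepsizes, the cost converges to its minimum on every sample path whose estimation errors vanish. For continuous functions of averages of independent samples with uniformly bounded exponential moments, the errors vanish under the original sampling rate $L(n)\gg\log n$. For the perturbation analysis estimator with independent cycles and uniform moment bounds, $L(n)\gg(\log n)^2$ suffices, and the exponent 2 cannot be lowered.

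## 1 Introduction

A call entering a network must be handled by the processors on its route, so its setup time depends on how the sources divide their traffic. When arrival and service rates are unknown, a good division has to be learned from measurements. In the algorithm of Simha and Kurose [10], each source estimates its marginal delays, selects a set of routes on which a gradient step is feasible, and takes that step. Their Theorem 3 states that the mean setup time converges almost surely to the optimum.

This paper gives a simpler convergence proof. It does not prove that statement verbatim, because the statement fails for two separate reasons: the algorithm can halt just short of a constraint, and the estimator can have tails too heavy for the prescribed sample sizes. The corrected theorem keeps the algorithm and the conclusion. It allows any number of sources, general bounds, nonconvex costs and multiple optima.

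The argument in [10] first establishes a finite-horizon robustness lemma. This needs a uniform lower bound on the progress per step, and it needs the selected routes to be unaffected by small errors. The argument then estimates failure probabilities over windows of iterations and finishes by following a proof of Dupuis and Simha [2]. None of these steps is used here. Instead, consider the steps that *arrive* at the upper limit of the cost. They cannot decrease the cost appreciably, so their lengths tend to zero. A limit of their starting points is then a fixed point of the noise-free algorithm with a larger stepsize, and hence is optimal. Probability enters only through the Borel–Cantelli lemma.

Sampling control is due to Dupuis and Simha [2]. Gradient methods with increasing precision were later studied by Shapiro and Wardi [9] and Pasupathy et al. [8], and deterministic gradient errors by Solodov and Zavriev [11]. Separating the estimation error from a deterministic descent argument is a familiar idea in that literature. Descent estimates for routing and allocation appear in [3, 5]. The subsequence argument is a variant of Zangwill's [14], and stepping back from near-maximal values is also used in nonmonotone line search [4].

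Zangwill's argument needs a closed iteration map, and the route selection of [10] does not provide one. The ingredient added here is Lemma 1, which removes this obstacle by comparing two stepsizes. I know of no convergence proof for this algorithm other than the one in [10].

Section 2 formulates the problem, and Section 3 states the algorithm and the theorem. Section 4 gives the counterexamples and Section 5 concludes. The appendices treat the estimator and contain the proofs.

## 2 Problem Formulation

The model is that of [10], with $C$ sources.

- *Routing policy.* Source $c$ controls the fractions $x_i$, $i\in K_c$, where the finite sets $K_c$ are disjoint. Put $\kappa=\max_c|K_c|$.
- *Constraints.* Given $0\le c_i<b_i\le1$, the feasible policies form the compact convex set
$$S=\Big\{x:\ \sum_{i\in K_c}x_i=1\ \text{ for all }c,\quad c_i\le x_i\le b_i\ \text{ for all }i\Big\},$$
which is assumed nonempty.
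- *Cost.* The mean setup time is $D(x)$, with gradient $f(x)$. Its minimum on $S$ is $D^*$, attained on the set $S^*$.

Vector norms are Euclidean.

## 3 The Decentralized Stochastic Optimization Algorithm

### 3.1 Gradient Estimation

At iteration $n$ the policy is $X^{(n)}$, and $L(n)$ samples yield a gradient estimate $F^{L(n)}$. Its error is
$$e^{(n)}=F^{L(n)}-f(X^{(n)}).$$
As in the theorem of [10], the sources share the index $n$.

### 3.2 Algorithm

Let $x\in S$, let $g$ be a gradient or an estimate of one, and let $a>0$. Write $\bar g_K$ for the mean of $g$ over $K$. Call $K\subseteq K_c$ *admissible* if its *trial step* respects the bounds:
$$c_i\le x_i-a(g_i-\bar g_K)\le b_i\qquad(i\in K).$$
This is the test $L_K\le M_K\le U_K$ of [10]. Each source $c$ does the following.

1. List $K_c$ as $s_1,s_2,\dots$ in increasing order of $g$, breaking ties by a fixed rule.
2. Run passes $m=1,\dots,|K_c|-1$. Pass $m$ starts with $K=\{s_m\}$, tests each later index $j$ in turn, and adds $j$ to $K$ if $K\cup\{j\}$ is admissible. Stop after the first pass that adds an index, and call the resulting set $A_c$. If no pass does, put $A_c=\emptyset$.
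3. Change $x_i$ by $-a(g_i-\bar g_{A_c})$ for $i\in A_c$, leaving the other coordinates unchanged.

(The printed loop bound in [10] omits the last pass, although the accompanying text calls for every pair to be tried. I follow the text. Lemma 1 and the Theorem hold under either reading.)

Let $\Delta_a(g,x)$ be the combined displacement of all sources. The iteration is
$$X^{(n+1)}=X^{(n)}+\Delta^{(n)},\qquad \Delta^{(n)}=\Delta_a(F^{L(n)},X^{(n)}).$$
The displacements at each source sum to zero. Hence the iterates remain in $S$, and
$$\langle g,\Delta_a(g,x)\rangle=-\frac1a|\Delta_a(g,x)|^2.\tag{1}$$

The map $\Delta_a$ is in general discontinuous. The following property takes the place of continuity.

**LEMMA 1:** If $x^\nu\to x$ in $S$, $g^\nu\to g$ and $\Delta_a(g^\nu,x^\nu)\to0$, then $\Delta_{a'}(g,x)=0$ for every $a'\ge\kappa a$.

PROOF: See Appendix B.

### 3.3 Assumptions and Convergence

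The numbering follows [10], with a prime marking a change. The same exponent $p\ge1$ appears in A4′ and A6′.

**A1** *Smoothness.* The gradient $f$ is Lipschitz on $S$ with constant $M>0$. The bounded second derivatives assumed in [10] imply this.

**A2′** *Fixed points are optimal.* For some $a_0>0$, every $x\in S$ with $\Delta_{a_0}(f(x),x)=0$ lies in $S^*$.

**A3** *Stepsize.* The stepsize is a constant $a>0$.

**A4′** *Sample growth.* $L(n)/(\log n)^p\to\infty$. For $p=1$ this is the original A4.

**A5′** *Consistency.* Given the past, with $X^{(n)}=x$, the estimate is $\Phi(x,\bar\xi)$. Each of the finitely many coordinates $\bar\xi_l$ is the average of $L(n)$ independent copies of a variable $\xi_l$ whose law depends only on $x$. Different coordinates may be dependent. The function $\Phi$ is continuous near the closure of $\{(x,E_x\xi):x\in S\}$, and $\Phi(x,E_x\xi)=f(x)$.

**A6′** *Moments.* For some $\theta>0$ and every $l$, $\ \sup_{x\in S}E_x\exp(\theta|\xi_l|^{1/p})<\infty$.

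**THEOREM:** Assume A1 and A3.

(i) Suppose A2′ holds and $a\le\alpha:=\min(1/M,\ a_0/\kappa)$. Then, from any initial policy in $S$, $D(X^{(n)})\to D^*$ on every sample path on which $e^{(n)}\to0$.

(ii) If A4′–A6′ hold as well, then
$$\lim_{n\to\infty}D(X^{(n)})=D^*\quad a.s.$$

(iii) If A2′ fails, then for every $a>0$ the algorithm with exact gradients remains forever at some non-optimal initial policy.

PROOF: See Appendix B.

### 3.4 Discussion

The original A2 says only that optimal policies satisfy the Kuhn–Tucker conditions. The proof of Lemma 2 in [10] uses more: it asserts that at a non-optimal policy the marginal delays on the selected routes are not all equal. That assertion implies A2′. By part (iii), no weaker condition can give the theorem for all initial policies and all consistent estimators.

Assumption A2′ can be checked from the cost function, as follows.

**PROPOSITION:** Assume A1. Then A2′ holds if

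- $D$ is convex;
- some $x^*\in S^*$ has $x_i^*>c_i$ for all $i$; and
- $f_i(x)>\min_{j\in K_c}f_j(x)$ whenever $x\in S$, $i\in K_c$ and $x_i=b_i<1$.

PROOF: See Appendix B.

The last condition says that a route loaded to its limit is not the cheapest at the margin. It is vacuous when all $b_i=1$.

Assumptions A4′–A6′ serve only to show that $e^{(n)}\to0$. The proof in [10] relies on [2] to control the probabilities $P(|e^{(n)}|>\epsilon)$. Whenever these are summable for every $\epsilon>0$, part (i) gives almost sure convergence, whatever the estimator and however its samples depend on one another.

Appendix A shows that, for independent cycles, the original A6 taken uniformly in $x$ gives A6′ with $p=2$ for the infinitesimal perturbation analysis (IPA) estimator.

## 4 Counterexamples

One Poisson source of rate 1 feeds two first-come first-served exponential servers, with $1/4\le x_i\le3/4$. Thus
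$$D(x)=\sum_{i=1}^2\frac{x_i}{\mu_i-x_i},\qquad f_i(x)=\frac{\mu_i}{(\mu_i-x_i)^2}.$$
The algorithm subtracts $a(F_1-F_2)/2$ from $x_1$ if the result is feasible, and otherwise stays put.

Each queue is measured over the first $L(n)$ busy cycles that begin after an update. By Appendix A, the IPA estimate at a queue is $\bar Z/\bar N$, where a cycle with $N$ calls and service times $\sigma_1,\dots,\sigma_N$ contributes
$$Z=\sum_{k=1}^N(\sigma_1+\dots+\sigma_k).$$
This estimate is strongly consistent for $f_i$ [12]. In both examples $D$ is strictly convex.

### 4.1 Halting near a constraint

Take $\mu=(1,2)$ and $L(n)=n$. On $S$ we have $f_1-f_2\ge16/9-32/25>2/5$, so the optimum is $x_1=1/4$. All six assumptions of [10] hold.

By Appendix A and Lemma 2 below, $e^{(n)}\to0$ a.s. Every sufficiently late move therefore lowers $x_1$ by at least $a/5$, so the policy is eventually constant. From a non-optimal start, it ends at the optimum only if some step lands exactly on $1/4$.

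Given the past, $F_1-F_2$ has no atoms. Indeed, it equals one of countably many nonzero linear forms in independent exponential service times, one form for each list of cycle sizes. An exact landing thus has probability zero. Hence, for every $a>0$ and every non-optimal start,
$$P\big(D(X^{(n)})\to D^*\big)=0.$$

### 4.2 Too few samples

Take $\mu=(1,1)$. The optimum is $(1/2,1/2)$, and A2′ holds by the Proposition. Let $a\le1/2$, and let $L(n)\to\infty$ with $L(n)=o((\log n)^2)$. For example, $L(n)\sim(\log n)^{3/2}$ meets all six assumptions of [10]. A single long busy period can spoil an estimate, the same mechanism that underlies the Weibull tails found by Blanchet, Glynn and Meyn [1].

Put $m=L(n)$ and $u=\lceil\sqrt m\,\rceil$. Consider the event that, from the start of the first measured cycle at queue 1,

- the first $u$ service times lie in $[1,2]$;
- the first $u-1$ interarrival times are less than 1; and
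- the next interarrival time exceeds $2u$.

Given the past, its probability is at least $e^{-\beta u}$ for an absolute constant $\beta$. On this event the cycle has $N=u$ and $u(u+1)/2\le Z\le u(u+1)$.

The remaining measured cycles at both queues are independent of this event. By Chebyshev's inequality, for large $n$ their averages of $N$ and $Z$ are all within $m^{-1/4}$ of their means with probability at least $1/2$, uniformly in $x$. When both events occur,
$$F_1-F_2=f_1(x)-f_2(x)+\frac{Z}{m\,E_xN}+o(1),\qquad E_xN=\frac1{1-x_1},$$
where $Z$ belongs to the long cycle.

Since $u=o(\log n)$, we have $\sum_ne^{-\beta u}=\infty$. Lévy's extension of the Borel–Cantelli lemma [13, §12.15] states that adapted events occur infinitely often almost surely when their conditional probabilities given the past have infinite sum. So almost surely the two events occur together for infinitely many $n$.

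Suppose that on such a path $D(X^{(n)})\to D^*$. Then $X^{(n)}\to(1/2,1/2)$, so $F_1-F_2\in[1/5,3/5]$ infinitely often. At late times of this kind the step is feasible and moves $x_1$ by at least $a/10$, a contradiction. Convergence again has probability zero.

## 5 Conclusions

For a Lipschitz gradient, small stepsizes and vanishing errors, the algorithm of [10] is guaranteed to approach the minimum cost from every initial policy exactly when A2′ holds. The proof consists of a comparison of two stepsizes, one descent inequality and one subsequence. Under A5′, the original sampling rate makes the errors vanish when the averaged samples have uniformly bounded exponential moments. For IPA, the logarithm in that rate must be squared.

## 6 Appendix A: Derivative Estimation

Suppose that under a fixed policy each queue has i.i.d. interarrival times and, given the past, i.i.d. measured cycles. This holds in Section 4. For a general network it is a modelling assumption.

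Consider a cycle with $N$ calls, arrival times $t_k$ and departure times $d_k$. The estimator of [10] adds the mean delay to the product of the estimated arrival rate and the IPA derivative. The estimated rate cancels in this product, so the sum is $\bar Z/\bar N$, where
$$Z=\sum_{k=1}^N(d_k-t_k)+\sum_{k=1}^N(t_k-t_1)=\sum_{k=1}^N(d_k-t_1).$$
With $\lambda$ the total arrival rate and $\gamma_r$ the rate at processor $r$,
$$F_i=\frac1\lambda\sum_r\frac{\partial\gamma_r}{\partial x_i}\,\frac{\bar Z_r}{\bar N_r}.$$
Take the coefficients to be known and continuous in $x$. Since $\bar N_r\ge1$, this is a continuous function of $x$ and the averages. By the strong law, the original consistency assumption A5 then gives A5′.

Now assume the original A6 uniformly in $x$. That is, for some $\theta>0$ and $B>1$, both $E_xe^{\theta N}$ and $E_xe^{\theta A}$ are at most $B$, where $A$ is an interarrival time. The cycle length $\tau$ is the sum of the $N$ interarrival times following $t_1$. Hence
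$$P(\tau>t)\le P(N>\delta t)+P(A_1+\dots+A_{\lfloor\delta t\rfloor}>t)\le Be^{-\theta\delta t}+B^{\delta t}e^{-\theta t}.$$
For $\delta=\theta/(2\log B)$ this decays exponentially. Thus $N+\tau$ has a uniformly exponential tail. Since $\sqrt Z\le\sqrt{N\tau}\le N+\tau$, A6′ holds with $p=2$.

## 7 Appendix B: Proofs

**PROOF OF LEMMA 1:** Fix a source. Passing to a subsequence, assume that the sorted order and the outcome of every test are the same for all $\nu$. Call this common execution the *noisy run*, and call the execution on $(g,x)$ with stepsize $a'$ the *limit run*.

A *level* is a maximal subset of $K_c$ on which $g$ is constant. Both runs list the levels in increasing order. Since $\Delta_a(g^\nu,x^\nu)\to0$, the noisy run never accepts a set that meets two levels.

Suppose both runs begin a pass at the first position of a level $T$. We show that the limit run ends this pass with $K=T$. It accepts all of $T$, because those trial steps are zero. Let $j$ lie in a higher level, and put $d=g_j-\bar g_T>0$.

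For $\emptyset\ne K\subseteq T$, the trial step for $K\cup\{j\}$ with gradient $g$ and stepsize $a$
$$\text{raises each }x_i,\ i\in K,\text{ by }\frac{ad}{|K|+1}\quad\text{and lowers }x_j\text{ by }\frac{ad\,|K|}{|K|+1}.$$
Both amounts lie in $[ad/\kappa,\ ad)$. The noisy run rejects $j$ with some such $K$, and its trial steps converge to this one. Therefore
$$\min\Big\{x_j-c_j,\ \min_{i\in T}(b_i-x_i)\Big\}<ad.$$
In the limit run, the trial step for $T\cup\{j\}$ moves each of these coordinates toward the indicated bound by at least $a'd/\kappa\ge ad$. So each higher $j$ is rejected in turn, and the pass ends with $K=T$.

Apply this first to the lowest level. If $|T|\ge2$, the limit run stops with $A_c=T$ and does not move. If $|T|=1$, neither run adds anything. Then either both have exhausted their passes, or both proceed to the next level, where the argument repeats. $\square$

**LEMMA 2:** Under A4′–A6′, $e^{(n)}\to0$ a.s.

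PROOF: By A6′ the means $E_x\xi$ are bounded, so $\Phi$ is uniformly continuous near the compact closure in A5′. It therefore suffices to show that each centered average tends to zero a.s. We use the standard truncated Chernoff bound (see [6]).

Let $V=\pm(\xi_l-E_x\xi_l)$. By A6′ there is $B$, independent of $x$, that bounds both $Ee^{\theta|V|^{1/p}}$ and $E[V^2e^{\theta|V|^{1/p}/2}]$. Given $\epsilon>0$ and $m\ge1$, put
$$\eta=\min\Big(\frac\theta2,\frac\epsilon{2B}\Big),\qquad t=\eta\,m^{1/p-1},\qquad V'=\min(V,m).$$
Then $EV'\le0$, $|V'|\le|V|$ and $tV'\le\theta|V|^{1/p}/2$. The inequality $e^y\le1+y+y^2e^{\max(y,0)}$ gives
$$Ee^{tV'}\le1+Bt^2\le e^{t\epsilon/2}.$$
For independent copies of $V$, a union bound and Markov's inequality yield
$$P(V_1+\dots+V_m>m\epsilon)\le mP(V>m)+e^{-mt\epsilon/2}\le mBe^{-\theta m^{1/p}}+e^{-\eta\epsilon m^{1/p}/2}.$$
For $m=L(n)$, A4′ makes this at most $n^{-2}$ for large $n$, uniformly in the past. The Borel–Cantelli lemma finishes the proof. $\square$

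**PROOF OF THEOREM:** (i) By A1, identity (1) and $a\le1/M$,
$$
\begin{aligned}
D(X^{(n+1)})-D(X^{(n)})&\le\langle F^{L(n)}-e^{(n)},\Delta^{(n)}\rangle+\frac M2|\Delta^{(n)}|^2\\
&\le-\frac{|\Delta^{(n)}|^2}{2a}+|e^{(n)}|\operatorname{diam}S.
\end{aligned}\tag{2}
$$
Let $\ell=\limsup D(X^{(n)})$. Choose a subsequence along which $D(X^{(n+1)})\to\ell$ and $X^{(n)}\to x\in S$. Along it, (2) gives
$$0\le\limsup\frac{|\Delta^{(n)}|^2}{2a}\le D(x)-\ell\le0.$$
So $D(x)=\ell$, and along the subsequence $\Delta^{(n)}\to0$ and $F^{L(n)}\to f(x)$. Since $a_0\ge\kappa a$, Lemma 1 gives $\Delta_{a_0}(f(x),x)=0$. By A2′, $\ell=D(x)=D^*$. As $D\ge D^*$ on $S$, this proves (i).

(ii) Combine (i) with Lemma 2.

(iii) If A2′ fails, then for each $a>0$ some $x\in S\setminus S^*$ has $\Delta_a(f(x),x)=0$. Start there. $\square$

**PROOF OF PROPOSITION:** By compactness there is $\rho>0$ such that $x_i\le b_i-\rho$ whenever $x\in S$, $b_i<1$ and $f_i(x)$ is minimal at its source. Decrease $\rho$ so that $x_i^*\ge c_i+\rho$ for all $i$. Choose $a_0>0$ with $a_0|f_i-f_j|\le\rho$ on $S$ for all $i,j$.

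Suppose $\Delta_{a_0}(f(x),x)=0$. At each source, the first pass collects the lowest level $T$ and must reject every $j\notin T$. If $x_j\ge c_j+\rho$, the trial step for $T\cup\{j\}$ respects all lower bounds. It then respects the upper bounds equal to 1, because the fractions sum to 1, and the other upper bounds by the choice of $\rho$. So rejection forces $x_j<c_j+\rho\le x_j^*$. By convexity and the equality constraints,
$$D(x)-D^*\le\langle f(x),x-x^*\rangle=\sum_c\sum_{j\in K_c}\Big(f_j(x)-\min_{i\in K_c}f_i(x)\Big)(x_j-x_j^*)\le0.\qquad\square$$

*Remark.* Both failures in Section 4 can also be avoided by standard changes to the method.

- If the step is replaced by Euclidean projection of $x-ag$ onto $S$, then (1) holds with "$\le$" and continuity replaces Lemma 1. The proof of (i) then gives convergence for every convex $D$ satisfying A1, with $a\le1/M$ and vanishing errors.
- If each average in A5′ is replaced by the median of $k=2\lceil\log n\rceil+1$ block averages [7], then uniformly bounded second moments and the original A4 give $e^{(n)}\to0$ a.s. By Chebyshev's inequality, a block errs by more than $\epsilon$ with probability at most some $q_n\to0$. The median does so with probability at most $2^kq_n^{k/2}$, which is summable.
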